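\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tP}{\widetilde{P}}

\title{Replayed MICo: Tight bounds on the bias of tabular\\ state similarity learnt from a single trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the online convergence guarantee for the MICo distance fails when pairs of transitions are drawn from a replay buffer holding the last $B$ steps of one trajectory, and we determine by how much. For tabular learning under a fixed policy, with an ergodic chain on $n$ states, state-dependent rewards in $[0,1]$ and horizon $H=(1-\gamma)^{-1}\geq 2$, the worst-case asymptotic bias of uniform replay, averaged over the replayed pairs, is
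\[
\Theta\Big(H\min\Big\{1,\ \sqrt{\tfrac{H}{B}\log\big(1+\tfrac{n^2H}{B}\big)}\Big\}\Big).
\]
The constants are absolute, and no mixing time appears. The lower bound holds for every fixed distribution over pairs of buffer positions, already on chains with two bisimulation classes. We also prove a weaker lower bound for adaptive replay, and show that at an individual pair the learnt distance can be arbitrarily smaller than the difference in values.
\end{abstract}

\section{Introduction}

Behavioural distances are attractive for representation learning in reinforcement learning (RL) only if an agent can learn them from its own experience. The MICo distance of \citet{mico} was designed for this purpose. It compares two states by running two independent copies of the environment, which makes it a value function on pairs of states. Temporal-difference (TD) learning therefore converges to it, and the limit bounds differences in value \citep[Propositions~4.7 and~4.8]{mico}.

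That argument treats the two transitions in each update as conditionally independent. The MICo loss, however, takes both from the agent's replay buffer. If they belong to one trajectory, the later state carries information about the outcome of the earlier transition, as a game's score does about earlier play. Ordinary TD learning is unaffected, since each of its updates involves one transition. For MICo the dependence changes the fixed point, and neither longer training nor smaller stepsizes remove the error.

In this paper we determine how much of the guarantee survives. We consider tabular learning under a fixed policy, with an irreducible aperiodic chain, state-dependent rewards in $[0,1]$, and $\gamma\geq1/2$. For individual pairs nothing survives, even with three states (Proposition~\ref{prop:three}). For the average over replayed pairs we give matching upper and lower bounds in all three parameters $n$, $B$ and $\gamma$ (Theorem~\ref{thm:main}). In particular, for small $\varepsilon$, the capacity needed to guarantee an average bias of at most $\varepsilon/(1-\gamma)$ is
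\[
B=\Theta\left(\frac{\log(1+\varepsilon n)}{(1-\gamma)\,\varepsilon^{2}}\right).
\]
Uniform replay achieves this however slowly the chain mixes, and no other fixed distribution over buffer positions improves on it by more than a constant factor. The dependence on $n$ is forced by state components that have no effect on rewards, which are the components a behavioural distance is meant to ignore. Finally, we prove a weaker lower bound that allows pairs and stepsizes to be chosen adaptively (Theorem~\ref{thm:adaptive}).

\section{Background}\label{sec:background}

{\bf Reinforcement learning.} We fix a policy $\pi$ in a Markov decision process (MDP) with finite state space $\cX$, and write $P$ for the induced transition matrix. Throughout, $P$ is irreducible and aperiodic with stationary distribution $\mu$, the rewards $r_x\in[0,1]$ depend only on the state, and $\gamma\in[1/2,1)$. We put $H=(1-\gamma)^{-1}$. The value function solves $V^\pi=r+\gamma PV^\pi$. Logarithms are natural unless a base is shown, and $\gtrsim$ hides an absolute positive constant.

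{\bf The MICo distance.} For a pair $z=(x,y)$ let $c(z)=|r_x-r_y|$, and let $\tP=P\otimes P$. The MICo distance is the unique solution of
\[
U^\pi=c+\gamma\tP U^\pi .
\]
It is symmetric and satisfies $|V^\pi(x)-V^\pi(y)|\leq U^\pi(x,y)\leq H$. Given two transitions $x\to x'$ and $y\to y'$, the online algorithm of \citet{mico} changes one entry of its estimate:
\begin{equation}\label{eq:update}
U_{t+1}(x,y)=(1-\epsilon_t)U_t(x,y)+\epsilon_t\big(c(x,y)+\gamma U_t(x',y')\big).
\end{equation}

{\bf Replay.} The agent follows one trajectory $(X_t)$ and stores its last $B$ transitions. A \emph{sampling rule} $\rho$ is a distribution over pairs of ages $(I,J)\in\{0,\dots,B-1\}^2$. At each time $t$ the agent draws $(I,J)\sim\rho$, independently of everything else, and applies \eqref{eq:update} to $X_{t-I}\to X_{t-I+1}$ and $X_{t-J}\to X_{t-J+1}$. In \emph{uniform replay}, $I$ and $J$ are independent and uniform. Other rules include sampling without replacement, and always pairing the oldest transition with the newest. We call $\Lambda=I-J$ the \emph{lag} and write $\rho_\ell=\Prob(\Lambda=\ell)$.

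\section{The replayed MICo distance}

We first identify what the algorithm learns. Let $(X_t)_{t\in\mathbb{Z}}$ be the stationary chain, independent of $\Lambda$, and put $Z_t=(X_t,X_{t+\Lambda})$.

\begin{definition}
Let $w$ be the law of $Z_0$, and let $Q(z,z')=\Prob(Z_1=z'\mid Z_0=z)$ on the support of $w$. The \emph{replayed MICo distance} is the unique solution on this support of $U^\rho=c+\gamma QU^\rho$.
\end{definition}

Since $Z_0$ and $Z_1$ have the same law, $wQ=w$. We measure errors in the norm $\|F\|_w=\E|F(Z_0)|$, which weights each pair by how often it is trained on.

\begin{proposition}[\textbf{Limit under replay}]
If the stepsizes are deterministic, positive and non-increasing, with $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$, then $U_t\to U^\rho$ almost surely on the support of $w$.
\end{proposition}

\begin{proof}
We use the following case of \citet[Theorem~2]{tvr}. Let $(W_t)$ be a finite irreducible aperiodic Markov chain and let $u_{t+1}=u_t+\epsilon_t(\mathsf{A}(W_t)u_t+\mathsf{b}(W_t))$, with stepsizes as above. If the stationary mean $\bar{\mathsf{A}}$ is negative definite, then $u_t$ converges almost surely to the solution of $\bar{\mathsf{A}}u+\bar{\mathsf{b}}=0$.

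Let $W_t$ consist of the buffer and the two sampled ages. Then $\bar{\mathsf{A}}=\mathrm{diag}(w)(\gamma Q-\mathrm{Id})$ and $\bar{\mathsf{b}}=\mathrm{diag}(w)c$. As $wQ=w$, the operator $Q$ is a non-expansion in $L^2(w)$, so $\bar{\mathsf{A}}$ is negative definite.
\end{proof}

Thus the limit is again the value function of a lifted MDP, but its kernel is $Q$ in place of $\tP$. This is enough to destroy the value bound.

\begin{proposition}[\textbf{Failure of the value bound}]\label{prop:three}
Fix $\gamma$, $B\geq2$ and $\varepsilon>0$. There is a three-state chain on which uniform replay updates every pair infinitely often, and which has states $x,y$ with
\[
U^\rho(x,y)\leq\varepsilon\qquad\text{and}\qquad |V^\pi(x)-V^\pi(y)|\geq\gamma H-\varepsilon .
\]
\end{proposition}

\begin{proof}
The states $x,y,u$ have rewards $0,0,1$. Each of the transitions $x\to y$, $y\to u$ and $u\to x$ has probability $\kappa$. With the remaining probability $x$ moves to $u$, while $y$ and $u$ stay put. Any two distinct states are adjacent in some direction, so $w$ has full support.

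Let $\kappa\to0$. Then $V^\pi(x)\to\gamma H$, $V^\pi(y)\to0$, and $\mu(x)=\mu(y)=\kappa/(1+2\kappa)$. The event that $\Lambda>0$, $X_0=x$ and $X_1=\dots=X_{\Lambda+1}=y$ has probability of order $\kappa^2$. Every other way of obtaining $Z_0=(x,y)$ starts from $x$ or $y$ and uses at least two transitions of probability $\kappa$, so has probability $O(\kappa^3)$. Hence $Q((x,y),(y,y))\to1$. Likewise $Q((y,y),(y,y))\to1$. Since $c$ vanishes on both pairs, $U^\rho(x,y)\to0$.
\end{proof}

\section{The bias of replay}

The pair in Proposition~\ref{prop:three} is rare, so one may still hope for a guarantee on average. Define
\[
\cE_\rho(n)=\sup\ \frac{1}{H}\,\|U^\rho-U^\pi\|_w ,
\]
where the supremum is over all chains and rewards as in Section~\ref{sec:background} with at most $n$ states. Write
\[
b=\frac{B}{H},\qquad \varphi=\sqrt{\frac{\log(1+n^2/b)}{b}} .
\]

\begin{theorem}[\textbf{Worst-case bias}]\label{thm:main}
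There is an absolute constant $c_0\in(0,1)$ such that the following hold for all $n\geq2$, $B\geq1$ and $\gamma\in[1/2,1)$.
\begin{enumerate}
\item[(i)] For uniform replay, $\cE_\rho(n)\leq104\min\{1,\varphi\}$.
\item[(ii)] For every sampling rule, $\cE_\rho(n)\geq c_0\min\{1,\varphi\}$. This holds even if the supremum is restricted to chains with binary rewards and two bisimulation classes.
\end{enumerate}
\end{theorem}

There are two regimes. While $b\leq n^2$, $\varphi$ decays like $b^{-1/2}$ up to the logarithm. Once $b\geq n^2$, it is of order $n/b$.

\begin{corollary}[\textbf{Buffer capacity}]
Let $0<\varepsilon<c_0$ and $B=aH\varepsilon^{-2}\log(1+\varepsilon n)$. If $a\geq2\cdot104^2$, then uniform replay has $\cE_\rho(n)\leq\varepsilon$. If $a<c_0^2$, then no sampling rule does.
\end{corollary}

\begin{proof}
With $u=\varepsilon n$ we have $n^2/b=u^2/(a\log(1+u))$, which lies between $u/a$ and $u(1+u)/a$. Hence $\varphi^2\leq2\varepsilon^2/a$ for $a\geq1$, and $\varphi^2\geq\varepsilon^2/a$ for $a\leq1$.
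\end{proof}

Both parts of the theorem relate the error $D=U^\rho-U^\pi$ to the one-step residual $\xi=(Q-\tP)U^\pi$. We have $|D|\leq H$, and subtracting the two fixed-point equations gives
\begin{equation}\label{eq:residual}
D=\gamma QD+\gamma\xi .
\end{equation}

\subsection{An upper bound without mixing}

In this subsection replay is uniform, so $\rho_\ell=(B-|\ell|)_+/B^2$. Let $X,Y\sim\mu$ be independent, with independent successors $X',Y'$. Define
\[
f_y(x)=\frac{1}{\mu(y)}\sum_{\ell\geq1}\rho_\ell P^{\ell-1}(x,y).
\]
Splitting according to the sign of the lag, we obtain for every function $\Psi$
\begin{equation}\label{eq:density}
\E\Psi(Z_0,Z_1)=\E\big[(f_Y(X')+f_X(Y'))\,\Psi((X,Y),(X',Y'))\big]+\tfrac1B\,\E\Psi((X,X),(X',X')).
\end{equation}
So the bias is governed by how much $f_y$ fluctuates in one step. Since
\[
\mu(y)(f_y-Pf_y)(x)=\rho_1P^0(x,y)-\sum_{\ell\geq1}(\rho_\ell-\rho_{\ell+1})P^\ell(x,y)
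\]
and $\rho_\ell$ is non-increasing for $\ell\geq1$, we have for all $x$ and $y$
\begin{equation}\label{eq:f}
\E|f_y(X)-Pf_y(X)|\leq2\rho_1\leq\frac2B,\qquad \E f_Y(x)=\sum_{\ell\geq1}\rho_\ell\leq\frac12 .
\end{equation}
The next lemma controls the small values of $f_y$ by entropy and the large values by counting states.

\begin{lemma}[\textbf{One-step fluctuations}]\label{lem:fluct}
For $K\geq0$, let $g_y=\min\{f_y,K\}$, $\bar g_y=\min\{Pf_y,K\}$ and $h_y=(f_y-K)_+$. Then
\begin{align}
\E\Big(\sqrt{1+g_Y(X')}-\sqrt{1+\bar g_Y(X)}\Big)^2&\leq\frac{2\log(1+K)}{B},\label{eq:low}\\
\E|h_Y(X')-h_Y(X)|&\leq\frac{4n}{B\max\{1,2K\}}.\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
Fix $y$ and put $F=f_y(X)$, $F'=f_y(X')$ and $\bar F=\E[F'\mid X]$. Then $F$ and $F'$ have the same law, and $\E|F-\bar F|\leq2/B$.

Let $\psi(v)=\int_0^v\log(1+\min\{t,K\})\,dt$, and put $a=1+g_y(X')$ and $\bar a=1+\bar g_y(X)$. Discarding the part of the following integral beyond $K$, which is non-negative, gives
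\[
\psi(F')-\psi(\bar F)-\psi'(\bar F)(F'-\bar F)=\int_{\bar F}^{F'}\big(\psi'(t)-\psi'(\bar F)\big)\,dt\geq a\log\frac a{\bar a}-a+\bar a\geq\big(\sqrt a-\sqrt{\bar a}\big)^2 .
\]
The last step uses $\log(a/\bar a)\geq2(1-\sqrt{\bar a/a})$. The left side has mean $\E[\psi(F)-\psi(\bar F)]$, and $\psi$ is $\log(1+K)$-Lipschitz. This proves \eqref{eq:low}.

For any real $u$, Jensen's inequality on the event $F\neq u$ gives
\begin{align*}
\E|F-u|=\E|F'-u|&\geq\E\big[|F'-F|\one_{F=u}\big]+\E\big[|\bar F-u|\one_{F\neq u}\big]\\
&\geq\E\big[|F'-F|\one_{F=u}\big]+\E|F-u|-2/B .
\end{align*}
So each value of $f_y$ contributes at most $2/B$ to $\E|F'-F|$. Since $h_y(X)$ and $h_y(X')$ have equal means,
\[
\E|h_y(X')-h_y(X)|=2\E\big(h_y(X)-h_y(X')\big)_+\leq2\E\big[|F'-F|\one_{F>K}\big]\leq\frac4B\,\#\{x:f_y(x)>K\}.
\]
By \eqref{eq:f} and Markov's inequality, $\Prob(f_Y(x)>K)\leq1/\max\{1,2K\}$ for each $x$. Averaging over $y$ proves \eqref{eq:high}.
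\end{proof}

To obtain the right power of $H$ we also need a variance bound. Put $\zeta(z,z')=U^\pi(z')-\tP U^\pi(z)$, so that $|\zeta|\leq H$ and $\xi(Z_0)=\E[\zeta(Z_0,Z_1)\mid Z_0]$.

\begin{lemma}\label{lem:variance}
If $Z$ and $Z'$ are random pairs of states with the same law, then
\[
\E\zeta(Z,Z')^2\leq H\big(1+\E\big|\E[\zeta(Z,Z')\mid Z]\big|\big).
\]
\end{lemma}

\begin{proof}
Let $u=U^\pi-H/2$ and $\bar u=\tP u$. Both are bounded in absolute value by $H/2$, and $u-\bar u=c-\tP U^\pi/H$ lies in $[-1,1]$. Squaring $u(Z')=\bar u(Z)+\zeta$ and using the equality of laws gives
\[
\E\zeta^2=\E[u(Z)^2-\bar u(Z)^2]-2\E\big[\bar u(Z)\,\E[\zeta\mid Z]\big],
\]
from which the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We may assume $\varphi\leq1$. Let $R=\|\xi\|_w$. By \eqref{eq:residual} and $wQ=w$, we have $\|D\|_w\leq HR$. Abbreviate $\zeta=\zeta((X,Y),(X',Y'))$. Applying \eqref{eq:density} to $\mathrm{sign}(\xi(z))\zeta(z,z')$, and using the symmetry of $U^\pi$,
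\[
R\leq2\,\E\big|\E[\zeta f_Y(X')\mid X,Y]\big|+1/b .
\]
Put $a=1+g_Y(X')$ and $\bar a=1+\bar g_Y(X)$. Since $\E[\zeta\mid X,Y]=0$, we may replace $f_Y(X')$ here by $(a-\bar a)+(h_Y(X')-h_Y(X))$.

Apply Lemma~\ref{lem:variance} to the independent transitions and, through \eqref{eq:density}, to the replayed ones. This yields
\[
\E[a\zeta^2]\leq\E\zeta^2+\E[f_Y(X')\zeta^2]\leq H+H(1+R)\leq2H(1+R).
\]
Let $\tau=\log(1+K)/b$. From $|a-\bar a|\leq2\sqrt a\,|\sqrt a-\sqrt{\bar a}|+(\sqrt a-\sqrt{\bar a})^2$, Cauchy--Schwarz and \eqref{eq:low}, we get
\[
\E|\zeta(a-\bar a)|\leq4\sqrt{\tau(1+R)}+2\tau\leq4\sqrt\tau+18\tau+R/4 .
\]
Bounding the other term by \eqref{eq:high} and rearranging,
\[
R\leq16\sqrt\tau+72\tau+\frac{16n}{b\max\{1,2K\}}+\frac2b .
\]
If $n^2\leq b$, take $K=0$. Then $R\leq17n/b\leq17\sqrt2\,\varphi$. If $n^2>b$, take $K=n/\sqrt b$. Then $\tau\leq\varphi^2$ and $1/b\leq2\varphi^2$, so $R\leq(16+72+12+4)\varphi$.
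\end{proof}

\subsection{Lazy chains}

We turn to the lower bound. Fix an arbitrary sampling rule, let $\cE$ be the restricted supremum in Theorem~\ref{thm:main}(ii), and put
\[
\eta=\E e^{-|\Lambda|/H}.
\]
This measures how often the rule pairs transitions that lie within a horizon of each other.

All our examples have the form $P=(1-p)\mathrm{Id}+pS$, where $S$ is a transition matrix and $0<p\leq1/(2H)$. We realise such a chain with independent Bernoulli$(p)$ variables $m_t$. Step $t$ leads from $X_t$ to $X_{t+1}$, and it is a \emph{move}, drawn from $S$, if $m_t=1$. Note that $\mu S=\mu$. We write $\lambda=1-p$.

The simplest example is the \emph{sticky coin}. Its state is a sign $\sigma$, its reward is $(1+\sigma)/2$, and a move redraws $\sigma$ uniformly. Summing a geometric series gives
\begin{equation}\label{eq:coin}
U^\pi(x,y)=\tfrac12(H-A\sigma_x\sigma_y),\qquad A=\frac1{1-\gamma\lambda^2}\geq\frac H2 .
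\end{equation}

\begin{lemma}\label{lem:coin}
We have $\cE\geq\eta/16$ and $\cE\geq\min\{1,1/b\}/32$.
\end{lemma}

\begin{proof}
For the sticky coin, $\sigma_x\sigma_y$ has mean $\E\lambda^{|\Lambda|}$ under $w$. Since $wQ=w$, we have $\E U^\rho(Z_0)=H\E c(Z_0)=\frac H2(1-\E\lambda^{|\Lambda|})$. Comparing with \eqref{eq:coin},
\[
\frac{\|D\|_w}H\geq\frac{H-A}{2H}\,\E\lambda^{|\Lambda|}=\frac{A\gamma(1-\lambda^2)}2\,\E\lambda^{|\Lambda|}\geq\frac{Hp}8\,\E\lambda^{|\Lambda|}.
\]
For the first claim take $p=1/(2H)$ and use $\lambda\geq e^{-2p}$. For the second take $p=1/(2\max\{H,B\})$, so that $\lambda^{|\Lambda|}\geq1/2$.
\end{proof}

In general, residuals of opposite signs could cancel when \eqref{eq:residual} is unrolled. The next lemma limits this cancellation for lazy chains.

\begin{lemma}[\textbf{Residuals accumulate}]\label{lem:lazy}
Every chain of the above form satisfies $\|\xi\|_w\leq10\|D\|_w/H+6\eta$.
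\end{lemma}

\begin{proof}
By \eqref{eq:residual}, $\xi=D/(\gamma H)+(D-QD)$. Hence $\|\xi\|_w\leq2\|D\|_w/H+\E|D(Z_1)-D(Z_0)|$. It suffices to show that, conditionally on $\Lambda=\ell$,
\begin{equation}\label{eq:lazy}
\E|D(Z_1)-D(Z_0)|\leq\tfrac8H\,\E|D(Z_0)|+6e^{-|\ell|/H}.
\end{equation}
For $\ell=0$ the left side is at most $pH\leq1$. The two signs of $\ell$ are symmetric, so let $\ell\geq1$. Then
\[
|D(Z_1)-D(Z_0)|\leq(m_0+m_\ell)\big(|D(Z_0)|+|D(Z_1)|\big).
\]
The variable $m_\ell$ is independent of $Z_0$, and $m_0$ is independent of $Z_1$ because $\mu S=\mu$. These two products contribute $2p\,\E|D(Z_0)|$.

Next, the conditional law of $Z_0$ given $m_0,\dots,m_{\ell-1}$ depends only on their sum $M$, so $\E[m_0\mid M,Z_0]=M/\ell$. Therefore
\[
\E\big[m_0|D(Z_0)|\big]\leq\tfrac3H\,\E|D(Z_0)|+Hp\,\Prob(M>3\ell/H\mid m_0=1).
\]
By Markov's inequality for $e^M$, the probability is at most $e^{1+(e-1)p\ell-3\ell/H}\leq3e^{-\ell/H}$. The same argument with $m_1,\dots,m_\ell$ bounds $\E[m_\ell|D(Z_1)|]$. Adding the four terms gives \eqref{eq:lazy}.
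\end{proof}

\subsection{A coin with a scoreboard}

We now attach to the sticky coin a device that keeps a noisy record of its past. Fix integers $L\geq20$ and $k\geq1$, and put
\[
\delta=\frac{2\pi}L,\qquad q=2\delta^2\leq\min\Big\{\frac15,\frac{80}{L^2}\Big\},\qquad p=\min\Big\{\frac1{2H},\frac{kL^2}{320B}\Big\}.
\]
(In $\delta$, the symbol $\pi$ is the circle constant.) In particular $Bpq/k\leq1/4$.

\begin{definition}
A state of the \emph{scoreboard chain} consists of a sign $\sigma$, a phase $\theta$ among the $L$ multiples of $\delta$ on the circle, a pointer $i\in\{1,\dots,k\}$, and a board $v\in\{-1,1\}^k$. The reward is $(1+\sigma)/2$. A move performs the following operations in order.
\begin{enumerate}
\item With probability $q$ it \emph{resets}, redrawing $(\theta,i)$ uniformly.
\item It redraws $\sigma$ uniformly and adds $\delta\sigma$ to $\theta$.
\item It overwrites $v(i)$ with a random sign of mean $\sin\theta$.
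\end{enumerate}
\end{definition}

Any two states can reach a common state by $k$ resets, so there is a single closed class, to which we restrict. It has at most $2Lk2^k\leq L4^k$ states. The coordinate $\sigma$ is a sticky coin whatever the other coordinates are. Thus there are two bisimulation classes, and $U^\pi$ is still given by \eqref{eq:coin}.

The pair $(\theta,i)$ is itself a Markov chain, with uniform stationary law. Inspecting the outcome of one move and using $\mu=\mu S$, we see that under $\mu$
\begin{equation}\label{eq:stationary}
\sigma\text{ is uniform and independent of }(\theta,i,v(i)),\qquad\E[v(i)\mid\theta,i]=\sin\theta .
\end{equation}

Each cell of the board summarises about $L^2$ tosses and has correlation of order $1/L$ with each of them. The true distance ignores the board, but the residual does not.

\begin{lemma}\label{lem:board}
The scoreboard chain satisfies $\|\xi\|_w\geq\dfrac{Hp}{32L}(1-\eta)$.
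\end{lemma}

\begin{proof}
Exchanging $I$ and $J$ leaves $\|\xi\|_w$ unchanged, so assume $\Prob(\Lambda>0)\geq\Prob(\Lambda<0)$. Write $X_t=(\sigma_t,\theta_t,i_t,v_t)$. We test $\xi$ against
\[
s(x,y)=\sigma_y\cos(\theta_x)\,v_y(i_x)\in[-1,1].
\]
By \eqref{eq:coin},
\begin{equation}\label{eq:test}
\|\xi\|_w\geq-\E[s(Z_0)\xi(Z_0)]=\frac A2\sum_\ell\rho_\ell T_\ell,\qquad T_\ell=\E\big[s(X_0,X_\ell)(\sigma_1\sigma_{\ell+1}-\lambda^2\sigma_0\sigma_\ell)\big].
\end{equation}
Let $\alpha=\frac12\lambda p(1-q)\sin\delta$. We claim that $T_0=0$, and that $T_\ell\geq\alpha/2$ and $T_{-\ell}\geq-\alpha/4$ for $1\leq\ell<B$. The first claim follows from \eqref{eq:stationary}, since $T_0=(1-\lambda^2)\E[\sigma_0\cos(\theta_0)v_0(i_0)]$. For the others we use
\begin{equation}\label{eq:innovation}
\sigma_1-\lambda\sigma_0=m_0\sigma_1+(p-m_0)\sigma_0 .
\end{equation}

\emph{Positive lags.} Averaging over step $\ell$ gives
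\[
T_\ell=\lambda\,\E\big[\cos(\theta_0)\,v_\ell(i_0)\,(\sigma_1-\lambda\sigma_0)\big].
\]
The triple $(\theta_0,m_0,v_\ell(i_0))$ is a function of $(\theta_0,i_0,v_0(i_0))$ and of later randomness. It is therefore independent of $\sigma_0$, and the second term of \eqref{eq:innovation} contributes nothing.

For the first term, condition on $m_0=1$, on the times of all moves and resets, and on all pointer values. Let $G$ be the event that step $0$ does not reset and that no reset in steps $1,\dots,\ell-1$ selects $i_0$. Outside $G$, cell $i_0$ at time $\ell$ either still holds $v_0(i_0)$, which is independent of the fresh sign $\sigma_1$, or was last written after the phase had been redrawn uniformly. In both cases the contribution is zero.

Let $N$ be the number of moves in steps $1,\dots,\ell-1$ that precede every reset in those steps. On $G$, the cell was last written at phase $\theta_0+\delta\sigma_1+\delta\Sigma$, where $\Sigma$ is a sum of $N$ fresh uniform signs. As $\theta_0$ is uniform,
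\[
\E\big[\cos(\theta_0)\,\sigma_1\sin(\theta_0+\delta\sigma_1+\delta\Sigma)\mid N\big]=\tfrac12\sin\delta\,\cos^N\delta .
\]
Now $\cos^N\delta\geq1-N\delta^2/2$ and $\E N\leq1/q$. Some reset in steps $1,\dots,\ell-1$ selects $i_0$ with probability at most $Bpq/k$. Hence
\[
T_\ell=\tfrac12\lambda p\sin\delta\ \E[\one_G\cos^N\delta\mid m_0=1]\geq\alpha\Big(1-\frac{\delta^2}{2q}-\frac{Bpq}k\Big)\geq\frac\alpha2 .
\]

\emph{Negative lags.} Shifting time and averaging over step $\ell$ gives
\[
T_{-\ell}=\lambda\,\E\big[\sigma_0\cos(\theta_\ell)\,v_0(i_\ell)\,\sigma_\ell\,(\sigma_1-\lambda\sigma_0)\big].
\]
If one of the steps $0,\dots,\ell-1$ resets, then $\theta_\ell$ is uniform and independent of the other factors, so the contribution is zero. Otherwise $i_\ell=i_0$. The first term of \eqref{eq:innovation} then contributes nothing, because on $m_0=1$ the sign $\sigma_0$ is independent of the other factors.

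It remains to evaluate $\lambda\E[(p-m_0)\one_{\text{no reset}}\,v_0(i_0)\cos(\theta_\ell)\sigma_\ell]$. Put $M=m_0+\dots+m_{\ell-1}$ and $\beta=(1-q)\cos\delta$. Define $\chi(0)=0$ and $\chi(j)=\beta^{j-1}$ for $j\geq1$. By \eqref{eq:stationary},
\[
\E\big[\one_{\text{no reset}}\,v_0(i_0)\cos(\theta_\ell)\sigma_\ell\mid m_0,\dots,m_{\ell-1}\big]=-\tfrac12(1-q)\sin\delta\ \chi(M).
\]
Indeed, for $M=0$ the factor $\sigma_\ell=\sigma_0$ averages to zero. For $M\geq1$ the last toss gives a factor $-\sin\delta$, each earlier toss gives $\cos\delta$, and $\E\sin^2\theta_0=1/2$. With $M'=M-m_0$ we conclude that
\[
T_{-\ell}=-\alpha(1-p)\,\E[\chi(M')-\chi(M'+1)]\geq-\alpha(1-\beta)\geq-\alpha(q+\delta^2/2)\geq-\alpha/4 .
\]

Finally, $\Prob(\Lambda>0)\geq(1-\rho_0)/2\geq(1-\eta)/2$, so \eqref{eq:test} gives $\|\xi\|_w\geq H\alpha(1-\eta)/32$. Since $\lambda\geq3/4$, $q\leq1/5$ and $\sin\delta\geq4/L$, we have $\alpha\geq p/L$.
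\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Whenever $L4^k\leq n$, Lemmas~\ref{lem:board}, \ref{lem:lazy} and~\ref{lem:coin} give
\[
\frac{Hp}{32L}\leq\|\xi\|_w+\eta\leq10\cE+7\eta\leq122\,\cE .
\]
By the choice of $p$, this means
\begin{equation}\label{eq:choose}
\cE\gtrsim\min\{1/L,\ kL/b\}.
\end{equation}
Note that $\varphi\leq n/b$. If $n<80$ or $b\leq1$, then $\min\{1,\varphi\}\leq80\min\{1,1/b\}$, and Lemma~\ref{lem:coin} suffices.

If $80\leq n<84\sqrt b$, take $k=1$ and $L=\lfloor n/4\rfloor$. Both terms in \eqref{eq:choose} are then $\gtrsim n/b\geq\varphi$.

If $b>1$ and $n\geq84\sqrt b$, take
\[
k=\Big\lfloor\log_4\frac n{21\sqrt b}\Big\rfloor\geq1,\qquad L=\Big\lceil20\max\big\{1,\sqrt{b/k}\big\}\Big\rceil\leq21\sqrt b .
\]
Then $L4^k\leq n$, $kL/b\geq1/L$ and $k\gtrsim\log(1+n^2/b)$. So \eqref{eq:choose} gives $\cE\gtrsim\min\{1,\sqrt{k/b}\}\gtrsim\min\{1,\varphi\}$.
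\end{proof}

\section{Adaptive replay}

A sampling rule does not look at the contents of the buffer. One might hope to remove the bias by prioritising pairs or by reweighting updates. The next result places a limit on such schemes, even if they know $P$. In it, $w$ is the pair distribution of uniform replay.

\begin{theorem}\label{thm:adaptive}
Let $d=\lceil H\rceil$, $k\geq1$ and $B\geq8kd$. There is a chain with at most $2^{k+1}B$ states and binary rewards that has the following property. Start from $U_0$ with entries in $[0,H]$, and apply \eqref{eq:update}, with stepsizes in $[0,1]$, to any sequence of pairs of transitions lying fewer than $B$ steps apart on a trajectory. If the stepsizes used at each pair in the support of $w$ sum to infinity, then
\[
\liminf_{t\to\infty}\ \frac1H\|U_t-U^\pi\|_w\geq\frac{kH}{1152\,B}.
\]
In particular, if $B\geq16H$ and $n\geq4B^2$, then on some chain with at most $n$ states the left side is $\gtrsim\min\{1,H\log(n)/B\}$.
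\end{theorem}

\begin{proof}
A state consists of a clock $\tau\in\{0,\dots,2B-1\}$ and a list of bits. The clock advances by one at each step, except at $2B-1$. There it stays with probability $1/2$, and otherwise returns to $0$ and empties the list. For $1\leq j\leq k$, a fair bit is appended when the clock reaches $(2j-1)d$, and this bit is the reward while $(2j-1)d\leq\tau<2jd$. All other rewards are zero.

Call $z=(x,y)$ \emph{revealing} if $\tau_x<\tau_y<B$, $\tau_y\geq2kd$, and the list of $x$ is a prefix of that of $y$. Such a pair has $w(z)>0$. Its states can occur fewer than $B$ steps apart only within one cycle of the clock, and $y$ lists all the bits of that cycle. So every update at $z$ uses the same successor pair $z^+$. Since the stepsizes at $z$ sum to infinity, all limit points of $U_t(z)$ lie in
\[
c(z)+\gamma\big[\liminf_tU_t(z^+),\ \limsup_tU_t(z^+)\big].
\]

Consider the revealing pairs with $B/4\leq\tau_y\leq B/2$ and $(2j-2)d\leq\tau_x<(2j-1)d$ for some $1\leq j\leq k$. As $4d\leq B/2$, we can apply the last observation $4d$ times. All iterates lie in $[0,H]$, so the limit points of $U_t(z)$ lie in $[C(z),C(z)+\gamma^{4d}H]$, where $C(z)$ is the discounted cost of the first $4d$ pairs $z,z^+,\dots$.

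Let $\hat z$ be obtained by flipping the $j$th bit of $y$. This changes neither $w$ nor $U^\pi$, because the list of $y$ has no effect on the rewards from $y$ onwards. It changes $C$ by at least $\gamma^d(1-\gamma^d)H$. Since $1/8\leq\gamma^d\leq1/e$,
\[
\liminf_t\big(|U_t(z)-U^\pi(z)|+|U_t(\hat z)-U^\pi(\hat z)|\big)\geq\big(\tfrac7{64}-e^{-4}\big)H\geq\tfrac H{12}.
\]
There are $kd$ choices of $\tau_x$ and at least $B/8$ choices of $\tau_y$. Each pair of clock values has probability at least $\frac1{2B+1}\cdot\frac1{2B}\geq\frac1{6B^2}$ under $w$. The pairs considered therefore have mass at least $kd/(48B)$, and their average error is asymptotically at least $H/24$. This proves the first claim. For the second, take $k=\min\{\lfloor\log_2(n/(2B))\rfloor,\lfloor B/(8d)\rfloor\}$.
\end{proof}

\section{Related Work}

The MICo distance, its lifted MDP and its online algorithm are due to \citet{mico}, and \citet{ksme} give a kernel interpretation. \citet{zang} study how missing transitions in offline data affect such distances. In Proposition~\ref{prop:three}, by contrast, every transition is observed infinitely often. \citet{calo} estimate bisimulation metrics from transitions sampled separately from two chains. We are not aware of an earlier bound, in either direction, on the bias caused by pairing transitions from one trajectory.

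\citet{dicastro} treat the buffer and the sampled indices as a Markov chain, as we do, and compute the triangular lag distribution of uniform replay. \citet{lim} give finite-time bounds for tabular TD learning with replay, and \citet{halgryn} study dependent minibatches in deep Q-learning under mixing assumptions. In these works each TD error involves a single transition.

Several of our tools adapt known ideas. The entropy argument behind \eqref{eq:low} follows the bound of \citet{neyman} on the variation of a martingale of probabilities; \citet{bdky} use a related inequality for random walks. Neyman's bound over $B$ steps is $\sqrt{2B\log n}$, and he shows that its order is optimal by revealing independent bits in successive blocks. The cells of the scoreboard play the role of these blocks. Our rate differs because all intermediate memory must fit into the $n$ states of a time-homogeneous chain. The counting bound \eqref{eq:high}, which captures this, is a discrete local-time argument, similar in spirit to the weight lemma of \citet{brry} for regular branching programs. Lemma~\ref{lem:variance} is a stationary version of the total-variance argument of \citet{azar}.

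\section{Conclusion}

We have determined, up to absolute constants, the worst-case average bias of tabular MICo under uniform replay from one trajectory, and shown that no fixed sampling rule does better. The capacity needed does not depend on the mixing time, but it must grow logarithmically with the number of states, even when all but one bit of the state is irrelevant to rewards.

Our lower bounds concern the update \eqref{eq:update} applied within a bounded window. They do not apply to an agent that pairs two independent trajectories, or that estimates $P$ and solves for $U^\pi$. We make no claim about the size of the bias in deep RL agents, and we have not shown that Theorem~\ref{thm:adaptive} is tight.

\medskip
{\bf Broader impact statement}

This is a mathematical study of an existing algorithm, and we foresee no direct societal effects.

\begin{thebibliography}{99}

\bibitem[Azar et~al.(2013)]{azar}
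M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.

\bibitem[Benjamini et~al.(2015)]{bdky}
I.~Benjamini, H.~Duminil-Copin, G.~Kozma and A.~Yadin. Disorder, entropy and harmonic functions. \emph{Annals of Probability}, 2015.

\bibitem[Braverman et~al.(2014)]{brry}
M.~Braverman, A.~Rao, R.~Raz and A.~Yehudayoff. Pseudorandom generators for regular branching programs. \emph{SIAM Journal on Computing}, 2014.

\bibitem[Calo et~al.(2025)]{calo}
S.~Calo, A.~Jonsson, G.~Neu, L.~Schwartz and J.~Segovia-Aguas. Distances for Markov chains from sample streams. arXiv:2505.18005, 2025.

\bibitem[Castro et~al.(2021)]{mico}
P.~S. Castro, T.~Kastner, P.~Panangaden and M.~Rowland. MICo: Improved representations via sampling-based state similarity for Markov decision processes. In \emph{NeurIPS}, 2021.

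\bibitem[Castro et~al.(2023)]{ksme}
P.~S. Castro, T.~Kastner, P.~Panangaden and M.~Rowland. A kernel perspective on behavioural metrics for Markov decision processes. \emph{Transactions on Machine Learning Research}, 2023.

\bibitem[Di~Castro~Shashua et~al.(2022)]{dicastro}
S.~Di~Castro~Shashua, S.~Mannor and D.~Di~Castro. Analysis of stochastic processes through replay buffers. In \emph{ICML}, 2022.

\bibitem[Halgryn et~al.(2026)]{halgryn}
L.~Halgryn, S.~Langer, J.~M. Meylahn and E.~M. Hahn. Beyond the independence assumption: Finite-sample guarantees for deep Q-learning under $\tau$-mixing. arXiv:2605.06373, 2026.

\bibitem[Lim and Lee(2024)]{lim}
H.-D. Lim and D.~Lee. Finite-time analysis of temporal difference learning with experience replay. \emph{Transactions on Machine Learning Research}, 2024.

\bibitem[Neyman(2012)]{neyman}
A.~Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164, 2012.

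\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr}
J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 1997.

\bibitem[Zang et~al.(2023)]{zang}
H.~Zang et~al. Understanding and addressing the pitfalls of bisimulation-based representations in offline reinforcement learning. arXiv:2310.17139, 2023.

\end{thebibliography}

\end{document}
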